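\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qedbox}{\hfill$\square$}
\DeclareMathOperator{\PMI}{PMI}
\DeclareMathOperator{\csPMI}{csPMI}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Deciding Linear Word Analogies from a Few Co-occurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The csPMI Theorem of Ethayarajh, Duvenaud and Hirst describes linear word analogies through co-occurrence statistics. It assumes that context vectors are a positive multiple of word vectors, that words co-occur with themselves at a common rate, and that there is no reconstruction error. Its criterion also includes a coplanarity condition over the whole vocabulary. We remove the first two assumptions, relax the third, and correct the criterion. Every symmetric, strictly positive co-occurrence distribution has a set of at most $5\nu$ \emph{anchor words} such that each analogy is decided by the co-occurrences of its four words with one another and with the anchors. Here $\nu$ is at most the number of negative eigenvalues of the centered csPMI matrix. The bound involves neither the dimension nor the vocabulary size, and the constant 5 is optimal for every decision rule. With noise $\delta$, an embedding that is a rank-$s$ correction of a tied embedding of radius $R$ needs $O(s)$ anchors to certify analogies up to error $O(s^{1/2}\delta+s^{1/4}R\sqrt{\delta})$, for $s\ge1$. This rate is optimal even if polynomially many anchors are allowed.
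\end{abstract}

\section{Introduction}

Models such as skip-gram with negative sampling (SGNS) and GloVe learn word vectors from co-occurrence counts \citep{mikolov2013,pennington2014}. The words of an analogy like \emph{(king,queen)::(man,woman)} often end up near the corners of a parallelogram. Since the counts are all that the model sees, we can ask which of them determine whether this happens.

One answer is that all contexts matter. When SGNS fits the corpus exactly, the parallelogram appears iff the ratios $p(w|\textit{queen})/p(w|\textit{king})$ and $p(w|\textit{woman})/p(w|\textit{man})$ agree for every word $w$. The csPMI Theorem of \citet{ethayarajh2019} points to a more local answer, in terms of the \emph{co-occurrence shifted PMI}, $\csPMI(x,y)=\PMI(x,y)+\log p(x,y)$, among the four words themselves. However, that theorem still checks coplanarity against the entire vocabulary, and it requires the factorized matrix to be positive semidefinite. As we show in section 3.2, no SGNS embedding meets its hypotheses, and for GloVe its criterion accepts some quadrilaterals that are not parallelograms.

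In this paper, we determine how local a correct criterion can be. We use no generative model and make no assumption about word frequencies. The relevant quantity is the \emph{index} $\nu$ of the corpus: the smaller of the numbers of positive and negative eigenvalues of the centered csPMI matrix. We prove that a linear analogy holds iff one csPMI identity holds and the ratios agree at one of the four words and at a fixed set of at most $5\nu$ anchor words. The same anchors work for all analogies, in both SGNS and GloVe. Three further results accompany this characterization:
\begin{enumerate}
\item The number $5\nu$ cannot be lowered. There are corpora in which every smaller anchor set leaves a true analogy and a false one with identical statistics.
\item The characterization is stable under reconstruction error. Its error bound does not involve the dimension, the vocabulary size, or a condition number.
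\item That error bound is optimal up to a constant factor, simultaneously in all of its parameters.
\end{enumerate}
The case $\nu=0$ gives a corrected csPMI Theorem with no coplanarity condition. We also derive consequences for Euclidean distance and for the ratio conjecture of \citet{pennington2014}.

\section{Related Work}

\paragraph{Matrix Factorization} \citet{levy2014} showed that the unconstrained optimum of SGNS with $k$ negative samples factorizes $\PMI-\log k$, where $\PMI(x,y)=\log[p(x,y)/(p(x)p(y))]$. GloVe fits log counts up to biases. \citet{allen2019vec} observed that PMI matrices are typically indefinite, so that spectral context vectors are word vectors with some coordinates negated. \citet{assylbekov2019} argued for a similar reflection. Our results allow any such reflection.

\paragraph{Ratios and Paraphrases} The ratio criterion was conjectured by \citet{pennington2014} and proved for exact SGNS by \citet{ethayarajh2019}. \citet{allen2019analogies} decomposed the failure of a parallelogram into paraphrase and dependence errors, which are vectors indexed by all contexts. They also objected to an early version of the csPMI Theorem because equal opposite sides do not force a parallelogram in more than two dimensions. To our knowledge, the ratio criterion is the best existing characterization for arbitrary corpora. For an exact $d$-dimensional embedding, linear algebra reduces it to $d$ contexts whose vectors form a basis. Our bound holds however large $d$ is.

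\paragraph{Generative Models} Analogies have also been derived from random walks in a latent space \citep{arora2016,hashimoto2016}, from independent binary attributes \citep{korchinski2025}, and from group-invariant statistics \citep{storan2026}. These works explain why analogies arise under a model, whereas we characterize them in any corpus. The idealized co-occurrence laws of the random walk and binary attribute models have index 0, so they need no anchors.

\paragraph{Geometry and Sampling} Our csPMI identity is Euler's quadrilateral identity, and our use of quadratic forms on zero-sum vectors follows \citet{schoenberg1935}. Selecting vectors by maximal volume, as in Lemma 2, is a standard device \citep{goreinov2001}. Lemma 3 is a regularized variant of known bounds for discretizing the uniform norm \citep{kiefer1960,krieg2024}; see \citet{neumayer2026} for related work on kernel designs. Its proof uses the exchange argument for D-optimal designs \citep{fedorov1972,madan2019}. The lower bounds use a random coloring in the manner of \citet{erdos1963} and the nearly orthogonal vectors of \citet{devore2007}.

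\section{The Local Structure of Word Analogies}

\subsection{Formalizing Local Tests}

A \emph{corpus} is a symmetric, strictly positive probability distribution $p(x,y)$ on pairs from a finite vocabulary $V$, with marginals $p(x)$. We write $L(x,y)=\log p(x,y)$ and
\[
\Gamma(x,y)=\csPMI(x,y)=2L(x,y)-\log p(x)-\log p(y).
\]

\paragraph{Definition 1} \emph{A \emph{target matrix} has the form $M(x,w)=L(x,w)-b(x)-b'(w)$. An \emph{embedding} consists of word vectors $\vec x\in\R^d$ and context vectors $\vec w_c\in\R^d$, where the context vectors span $\R^d$. Its fitted matrix is $\widehat M(x,w)=\ip{\vec x}{\vec w_c}$. The \emph{reconstruction error} at $(x,w)$ is $|\widehat M(x,w)-M(x,w)|$, and the embedding is \emph{exact} if $\widehat M=M$.}

\medskip
For SGNS, $b(x)=\log p(x)$ and $b'(w)=\log(kP_n(w))$, where the negative sampling distribution $P_n$ may be any positive distribution. For GloVe, $b$ and $b'$ are the biases, up to a constant.

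A \emph{linear analogy} holds over a set $S$ of ordered pairs if $\vec y-\vec x$ is the same for all $(x,y)\in S$. We therefore study quadruples $q=(x,y,x',y')$, in which words may repeat. With $e_w$ the standard basis of $\R^V$, let
\[
u_q=-e_x+e_y+e_{x'}-e_{y'},\qquad z_q=(\vec y-\vec x)-(\vec y\,'-\vec x\,').
\]
We call $q$ a linear analogy if $z_q=0$. We measure its \emph{defect} by $\|z_q\|_C$, where $\|z\|_C=\max_w|\ip{z}{\vec w_c}|$. This is a norm because the context vectors span. Unlike the Euclidean length of $z_q$, the defect depends only on $\widehat M$.

Let $H\subset\R^V$ be the space of vectors whose entries sum to zero. Row and column offsets cancel on $H$, so all target matrices define the same symmetric bilinear form:
\[
B(u,v)=u^TLv=u^TMv=\tfrac12u^T\Gamma v\qquad(u,v\in H).
\]

\paragraph{Definition 2} \emph{The \emph{index} of a corpus is $\nu=\min(n_+,n_-)$, where $n_+$ and $n_-$ count the positive and negative eigenvalues of $B$ on $H$.}

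\medskip
We attach two statistics to a quadruple. The first is $\Delta(q)=B(u_q,u_q)$, which compares the csPMI of the two diagonals with that of the four sides:
\begin{equation}\label{delta}
\begin{split}
\Delta(q)={}&\Gamma(x,y')+\Gamma(x',y)-\Gamma(x,y)-\Gamma(x',y')-\Gamma(x,x')-\Gamma(y,y')\\
&+\log\big[p(x|x)\,p(y|y)\,p(x'|x')\,p(y'|y')\big].
\end{split}
\end{equation}
The second is $r_q(w)=u_q^TMe_w$. For SGNS it compares two ratios:
\[
r_q(w)=\log\frac{p(w|y)}{p(w|x)}-\log\frac{p(w|y')}{p(w|x')}.
\]
For every target matrix,
\begin{equation}\label{link}
B(u_q,v)=\sum_w v(w)\,r_q(w)\qquad(v\in H).
\end{equation}

\paragraph{Definition 3} \emph{Let $A\subseteq V$ be a set of \emph{anchors} and let $\delta\ge0$. The quadruple $q=(x,y,x',y')$ \emph{passes the $(A,\delta)$ test} if}
\[
|\Delta(q)|\le4\delta\qquad\text{and}\qquad|r_q(w)|\le\delta\quad\text{for all }w\in A\cup\{x\}.
\]
\emph{The \emph{local statistics} of $q$ are the numbers $\log p(v)$, $\log p(v,v')$ and $\log p(v,a)$, listed as $v,v'$ run through the four positions of $q$ and $a$ runs through $A$.}

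\medskip
The test reads at most $10+4|A|$ co-occurrences and four values of $b$. For SGNS it is a function of the local statistics.

The index can jump under small perturbations, so the noisy case needs an approximate counterpart.

\paragraph{Definition 4} \emph{Let $s\ge0$ be an integer, $R>0$ and $\epsilon\ge0$. An embedding has \emph{type} $(s,R,\epsilon)$ if $\widehat M$ is entrywise within $\epsilon$ of a matrix}
\begin{equation}\label{type}
P(x,w)=\ip{\phi_x}{\phi_w}+N(x,w)+f(x)+g(w),
\end{equation}
\emph{where the $\phi_x$ are Euclidean vectors of any dimension with $\|\phi_x\|\le R$, and $N$ has rank at most $s$.}

\medskip
The matrix $N$ need not be symmetric, and $N,f,g$ may be arbitrarily large. Every embedding has type $(d,R,0)$. Every exact embedding has type $(n_-,R,0)$ for some $R$, as one sees by centering the rows and columns of $L$ and splitting the spectrum by sign. If $\vec w_c=\lambda\vec w$ with $\lambda>0$, as in the original csPMI Theorem, we can take $s=0$.

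\paragraph{Anchored csPMI Theorem} \emph{In (c) and (d), write $D=(\delta+8\epsilon)\sqrt{s+1}$.}
\begin{enumerate}
\item[(a)] \emph{Every corpus of index $\nu$ has a set $A$ of at most $5\nu$ words with the following property. For every target matrix, every exact embedding, every set $S$ of ordered pairs and any $(x,y)\in S$, a linear analogy holds over $S$ iff $(x,y,x',y')$ passes the $(A,0)$ test for all $(x',y')\in S$.}

\item[(b)] \emph{For every $\nu\ge1$ there is a corpus of index $\nu$ with the following property. For every $A$ with $|A|<5\nu$, there are two quadruples outside $A$ with identical local statistics, exactly one of which is a linear analogy in exact SGNS embeddings.}

\item[(c)] \emph{For every embedding of type $(s,R,\epsilon)$ and every $\delta\ge0$, there is a set $A$ of at most $14s+1$ words with the following property. Let $q$ be any quadruple such that the reconstruction error is at most $\epsilon$ at $(v,w)$ and $(w,v)$ for all $v\in q$ and $w\in q\cup A$. Then}
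\[
\|z_q\|_C\le\delta-4\epsilon\ \Longrightarrow\ q\text{ passes the $(A,\delta)$ test}\ \Longrightarrow\ \|z_q\|_C\le5D+14R\sqrt D.
\]

\item[(d)] \emph{Let $s,\kappa\ge1$ be integers, $R>0$, and $\delta,\epsilon\ge0$ with $\delta+\epsilon>0$. There are a corpus and an embedding of type $(s,R,0)$, with SGNS reconstruction error at most $\epsilon$ everywhere, with the following property. For every $A$ with $|A|\le(s+1)^\kappa$, there are two quadruples outside $A$ that pass the $(A,\delta)$ test and whose local statistics differ entrywise by at most $\delta$. One has defect $0$ and the other has defect at least $(D+R\sqrt D)/(300\kappa)$.}
\end{enumerate}

Since $14s+1\le(s+1)^4$ for $s\ge1$, part (d) with $\kappa=4$ matches part (c) up to an absolute constant. Both lower bounds allow the anchors to be chosen with full knowledge of the corpus.

Section 3.2 explains why the original criterion has to change. We prove (a) in section 3.3 and (c) in section 3.4. Section 4 draws consequences, and section 5 constructs the corpora for (b) and (d).

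\subsection{Limits of the Original Criterion}

We refer to the revised version of \citet{ethayarajh2019}, which states its assumptions explicitly. They are exact reconstruction, full rank, a common value $\rho$ of $p(w|w)$ on the words of $S$, and a word-context assumption that yields $\vec w_c=\lambda\vec w$ with $\lambda>0$. The criterion asks that any two pairs in $S$ be coplanar and satisfy
\begin{equation}\label{old}
\Gamma(x,y)=\Gamma(x',y'),\qquad\Gamma(x,x')=\Gamma(y,y').
\end{equation}

\paragraph{Lemma 1} \emph{No embedding of dimension $d\ge1$ satisfies these assumptions for $M=\PMI-\log k$ with $k\ge1$. For GloVe, the assumptions and the criterion can all hold while the analogy fails.}

\medskip
The assumptions make $M$ positive semidefinite of rank $d$. By Jensen's inequality,
\[
\sum_{x,y}p(x)p(y)M(x,y)=\sum_{x,y}p(x)p(y)\log\frac{p(x,y)}{p(x)p(y)}-\log k\le0,
\]
with equality only if $k=1$ and $\PMI\equiv0$. Semidefiniteness forces equality. Then $M=0$, which contradicts $d\ge1$.

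For GloVe, take $V=\{x,y,x',y'\}$. Let each word co-occur with itself 4 times, let the pairs $\{x,y\}$ and $\{x',y'\}$ have count 1, and let all other pairs have count 2. Every row sums to 9, so $\rho=4/9$. With all biases equal to $\frac12\log2$, the vectors
\[
\vec x=-\vec y=(\sqrt{\log2},\,0),\qquad\vec x\,'=-\vec y\,'=(0,\,\sqrt{\log2}),\qquad\vec w_c=\vec w
\]
fit the log counts exactly. They are coplanar and (\ref{old}) holds, yet $\vec y-\vec x$ and $\vec y\,'-\vec x\,'$ are nonzero and perpendicular. \qedbox

\subsection{Proof of the Exact Characterization}

If $B$ is indefinite, a quadruple can have $\Delta(q)=0$ without being an analogy. Our plan is to use the words of a few such quadruples as anchors that expose all the others.

Let $H_0=\{u\in H:B(u,v)=0\text{ for all }v\in H\}$. The form $B$ is nondegenerate on $H/H_0$, which has dimension $n_++n_-$. A subspace of $H/H_0$ on which $B$ vanishes meets every definite subspace only in $0$. It therefore has dimension at most $\nu$.

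Choose a longest list of quadruples $q_1,\dots,q_t$ whose vectors $u_i=u_{q_i}$ are linearly independent modulo $H_0$ and satisfy $B(u_i,u_j)=0$ for all $i,j$, including $i=j$. Then $t\le\nu$. If $t=0$, let $A$ be empty. Otherwise fix a word $o$ of $q_1$ and define
\[
F_i(w)=B(u_i,e_w-e_o).
\]
The vectors $e_w-e_o$ span $H$, so a relation $\sum_i\alpha_iF_i=0$ would put $\sum_i\alpha_iu_i$ in $H_0$. Hence the $F_i$ are linearly independent, and there are words $a_1,\dots,a_t$ for which the matrix $(F_i(a_j))$ is invertible. Let $A$ consist of these words and the words of $q_1,\dots,q_t$. This set depends only on $p$, and $|A|\le5t\le5\nu$.

In an exact embedding, $r_q(w)=\ip{z_q}{\vec w_c}$. Thus $z_q=0$ iff $r_q\equiv0$. If $r_q\equiv0$, then $\Delta(q)=0$ by (\ref{link}), and $q$ passes the $(A,0)$ test.

Conversely, suppose that $q$ passes. Then $B(u_q,u_q)=0$. Each $u_i$ is supported on $A$, so (\ref{link}) also gives $B(u_q,u_i)=0$. Since the list cannot be extended, $u_q-\sum_i\alpha_iu_i\in H_0$ for some coefficients $\alpha_i$. If $t\ge1$, it follows that
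\[
r_q(w)-r_q(o)=\sum_i\alpha_iF_i(w)\qquad(w\in V).
\]
The left side vanishes at $a_1,\dots,a_t$, so every $\alpha_i$ is zero. For any $t$, we conclude that $u_q\in H_0$. Therefore $r_q(w)-r_q(x)=B(u_q,e_w-e_x)=0$ for all $w$. The test includes $r_q(x)=0$, so $r_q\equiv0$ and $z_q=0$.

Applying this equivalence to each $(x',y')\in S$ proves (a). \qedbox

\subsection{Robustness to Reconstruction Error}

With noise, we again choose anchors in two stages. Fix $P$ as in (\ref{type}) and write $\phi(u)=\sum_wu(w)\phi_w$. The first stage confines $\phi(u_q)$ to a neighborhood of a small subspace.

\paragraph{Lemma 2} \emph{For every $\theta\ge0$, there are $t\le2s$ quadruples, with vectors $u_1,\dots,u_t$, such that the following holds for $U=\operatorname{span}\{\phi(u_1),\dots,\phi(u_t)\}$. If $u$ is the vector of a quadruple and all of $|u^TPu|$, $|u^TPu_i|$, $|u_i^TPu|$ are at most $4\theta$, then}
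\[
\dist(\phi(u),U)^2\le16\,\theta\sqrt{s+1}.
\]

Call a list of quadruples \emph{admissible} if the $\phi(u_i)$ are linearly independent and $|u_i^TPu_j|\le4\theta$ for all $i,j$. The empty list is admissible, with Gram determinant 1. Let $t$ be the largest length, not exceeding $2s$, of an admissible list. Among admissible lists of that length, choose one that maximizes the Gram determinant of the $\phi(u_i)$.

Let $u$ be as in the statement, and assume that $\ell=\dist(\phi(u),U)$ is positive. Appending $u$ gives an admissible list, so $t=2s$. Put $n=2s+1$ and $u_n=u$. Let $K$ be the positive definite Gram matrix of $\phi(u_1),\dots,\phi(u_n)$, and let $K_{-i}$ omit its $i$th row and column. Every sublist of length $2s$ is admissible, so
\[
(K^{-1})_{ii}=\frac{\det K_{-i}}{\det K}\le\frac{\det K_{-n}}{\det K}=\frac1{\ell^2}.
\]
Hence $\tr K^{-1}\le n/\ell^2$.

The offsets $f,g$ cancel on $H$, so $K=Z-N'$, where $Z_{ij}=u_i^TPu_j$ and $N'_{ij}=u_i^TNu_j$. We have $\|Z\|_F\le4\theta n$. Since $N'$ has rank at most $s$, its kernel contains orthonormal vectors $v_1,\dots,v_{s+1}$. The positive numbers $c_j=v_j^TKv_j=v_j^TZv_j$ are diagonal entries of $Z$ in an orthonormal basis. Thus $\sum_jc_j^2\le\|Z\|_F^2$, and $\sum_jc_j\le4\theta n\sqrt{s+1}$. Two applications of Cauchy--Schwarz give
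\[
\frac n{\ell^2}\ge\tr K^{-1}\ge\sum_jv_j^TK^{-1}v_j\ge\sum_j\frac1{c_j}\ge\frac{(s+1)^2}{\sum_jc_j}.
\]
Therefore $\ell^2\le4\theta n^2(s+1)^{-3/2}\le16\theta\sqrt{s+1}$. \qedbox

\medskip
The second stage extends a bound from the anchors to all contexts. To get the optimal rate, the component outside the small subspace must not be amplified by a factor that grows with $s$.

\paragraph{Lemma 3} \emph{Let $\mathcal F$ be a space of real functions on $V$ of dimension $m\ge1$, and let $\|\phi_w\|\le R$ for all $w$. There is a set $A'$ of at most $2m-1$ words such that every function $h(w)=h_0(w)+\ip{\zeta}{\phi_w}$ with $h_0\in\mathcal F$ satisfies}
\[
\max_{w\in V}h(w)^2\le12R^2\|\zeta\|^2+6m\max_{a\in A'}h(a)^2.
\]

Let $\chi_w\in\R^m$ list the values at $w$ of a basis of $\mathcal F$, and put $\xi_w=(\chi_w,\phi_w/(2R))$. Then $h(w)=\ip{c^*}{\xi_w}$ for a vector $c^*$ whose second block is $2R\zeta$. Let $\Lambda$ be the orthogonal projection onto the second block. Choose words $w_1,\dots,w_{2m-1}$, with repetition allowed, to maximize
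\[
\det\Big(\Lambda+\sum_{i<2m}\xi_{w_i}\xi_{w_i}^T\Big),
\]
and let $A'$ be the set of these words. The maximum is positive, since the list can include $m$ words with independent $\chi_w$.

Now take any word $w$ and set $w_{2m}=w$. Let $X=[X_1\ X_2]$ be the matrix with rows $\xi_{w_1},\dots,\xi_{w_{2m}}$, split into the two blocks. Put $Z=\Lambda+X^TX$ and $G=XZ^{-1}X^T$. Removing the $i$th word multiplies $\det Z$ by $1-G_{ii}$. By maximality, $G_{2m,2m}$ is a smallest diagonal entry of $G$.

To bound $\tr G$, note that for $v\in\R^{2m}$,
\[
v^TGv=\max_{c=(c_1,c_2)}\big(2\ip{Xc}{v}-\|Xc\|^2-\|c_2\|^2\big).
\]
Dropping the last term shows that $v^TGv\le\|v\|^2$. If $X_1^Tv=0$, dropping the middle term shows that $v^TGv\le\|X_2^Tv\|^2$. Summing over an orthonormal basis adapted to the column space of $X_1$, we get
\[
\tr G\le m+\|X_2\|_F^2\le m+\frac{2m}4=\frac{3m}2.
\]
Hence $G_{2m,2m}\le3/4$. By Cauchy--Schwarz,
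\[
h(w)^2\le G_{2m,2m}\,(c^*)^TZc^*\le\frac34\Big(4R^2\|\zeta\|^2+\sum_{i<2m}h(w_i)^2+h(w)^2\Big).
\]
Rearranging proves the lemma. \qedbox

\paragraph{Proof of (c)} Let $\theta=\delta+8\epsilon$, so that $D=\theta\sqrt{s+1}$. Take $u_1,\dots,u_t$ and $U$ from Lemma 2. Let $\mathcal F$ be spanned by the constant function, the rows of $N$, and the functions $w\mapsto\ip{\phi(u_i)}{\phi_w}$. Its dimension is $m\le3s+1$. Let $A$ consist of the words of the $t$ quadruples and the set $A'$ from Lemma 3. Then $|A|\le8s+(6s+1)=14s+1$.

Let $q$ satisfy the hypothesis on reconstruction error, and write $u=u_q$. Note that $\|u\|_1\le4$. If $\|z_q\|_C\le\delta-4\epsilon$, then $|r_q(w)|\le\delta$ on $q\cup A$. By (\ref{link}), $|\Delta(q)|\le4\delta$, so $q$ passes.

Now suppose that $q$ passes. Then $|u^TMu|\le4\delta$. By (\ref{link}) and the symmetry of $B$, we also have $|u^TMu_i|=|u_i^TMu|\le4\delta$. On all entries involved, $P$ and $M$ differ by at most $2\epsilon$. Replacing $M$ by $P$ therefore leaves these three quantities at most $4\delta+32\epsilon=4\theta$. By Lemma 2, the component $\zeta$ of $\phi(u)$ orthogonal to $U$ has $\|\zeta\|^2\le16D$.

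Consider the function
\[
h(w)=u^TPe_w=\ip{\phi(u)}{\phi_w}+u^TNe_w+u^Tf.
\]
It is the sum of $\ip{\zeta}{\phi_w}$ and an element of $\mathcal F$. On $A$, it satisfies $|h(a)|\le|r_q(a)|+8\epsilon\le\theta$. Lemma 3 gives
\[
\max_wh(w)^2\le192R^2D+18D^2.
\]
Finally, $\ip{z_q}{\vec w_c}=u^T\widehat Me_w$ is within $4\epsilon\le D/2$ of $h(w)$ for every $w$. Hence
\[
\|z_q\|_C\le\sqrt{192}\,R\sqrt D+\big(\sqrt{18}+\tfrac12\big)D\le14R\sqrt D+5D.
\]
This proves (c). \qedbox

\section{Consequences for Word Vectors}

\subsection{Repairing the csPMI Criterion}

\paragraph{Corollary 1} \emph{Consider an exact embedding and a quadruple $q=(x,y,x',y')$ whose words all have $p(w|w)=\rho$. If $\nu=0$, then $q$ is a linear analogy iff $r_q(x)=0$ and}
\begin{equation}\label{euler}
\Gamma(x,y)+\Gamma(x',y')+\Gamma(x,x')+\Gamma(y,y')-\Gamma(x,y')-\Gamma(x',y)=4\log\rho.
\end{equation}
\emph{If $\vec w_c=\lambda\vec w$ with $\lambda>0$, then (\ref{euler}) alone is necessary and sufficient. For any $\nu$, a linear analogy satisfies (\ref{old}).}

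\medskip
By (\ref{delta}), equation (\ref{euler}) says that $\Delta(q)=0$. The first claim is therefore part (a) with no anchors. For the second, $\Delta(q)=\lambda\|z_q\|^2$. For the third, let $v=e_y-e_x$ and $v'=e_{y'}-e_{x'}$. If $r_q\equiv0$, then $B(v,v)-B(v',v')=B(u_q,v+v')=0$. Since $B(v,v)=2\log\rho-\Gamma(x,y)$, and likewise for $v'$, the first equality in (\ref{old}) follows. Exchanging $y$ and $x'$ gives the second. \qedbox

\medskip
The necessity of (\ref{old}), as asserted by \citet{ethayarajh2019}, thus survives without their word-context assumption and does apply to SGNS.

\subsection{Testing without Anchors}

\paragraph{Corollary 2} \emph{In an exact embedding, suppose that $\Delta(x,y,x',y')=0$ for all $(x,y),(x',y')\in S$. Then the displacements $\vec y-\vec x$ lie in an affine subspace of dimension at most $\nu+1$.}

\medskip
Enumerate $S$ and put $v_i=(e_{y_i}-e_{x_i})-(e_{y_1}-e_{x_1})$. By hypothesis, $B(v_i,v_i)=B(v_i-v_j,v_i-v_j)=0$, so $B(v_i,v_j)=0$. As in section 3.3, the $v_i$ span a space of dimension at most $\nu$ modulo $H_0$. The map $v\mapsto\sum_wv(w)\vec w$ sends $v_i$ to the difference between the $i$th displacement and the first. It sends $H_0$ to vectors $z$ for which $\ip{z}{\vec w_c}$ is constant in $w$. Such a vector is determined by that constant, so these vectors form a space of dimension at most 1. \qedbox

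\subsection{Bounding Euclidean Distance}

\paragraph{Corollary 3} \emph{Suppose that $\vec w_c=\lambda(I-2E)\vec w$, where $\lambda>0$ and $E$ is an orthogonal projection of rank $s$. Let $R^2=\lambda\max_w\|\vec w\|^2$, and let $\mu>0$ satisfy $\mu\|Ez\|\le\|z\|_C$ for all $z$. Then part (c) applies, and every quadruple that meets its hypothesis and passes its test has}
\[
\|z_q\|^2\le\frac{4\delta+16\epsilon}{\lambda}+\frac{2\,(5D+14R\sqrt D)^2}{\mu^2}.
\]
\emph{The second term can be omitted if $s=0$.}

\medskip
We have $\widehat M(x,w)=\lambda\ip{\vec x}{\vec w}-2\lambda\ip{E\vec x}{E\vec w}$, so the embedding has type $(s,R,\epsilon)$ for every $\epsilon\ge0$. Moreover,
\[
\lambda\|z_q\|^2-2\lambda\|Ez_q\|^2=u_q^T\widehat Mu_q\le\Delta(q)+16\epsilon\le4\delta+16\epsilon.
\]
It remains to bound $\|Ez_q\|\le\|z_q\|_C/\mu$ by (c). \qedbox

\subsection{How Many Ratios Are Needed?}

\paragraph{Corollary 4} \emph{Let $A$ be the set from part (a). If}
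\[
\frac{p(w|y)}{p(w|x)}=\frac{p(w|y')}{p(w|x')}
\]
\emph{holds for the at most $5\nu+4$ words $w\in A\cup\{x,y,x',y'\}$, then it holds for every $w\in V$.}

\medskip
Take any exact embedding of an SGNS target, such as a rank factorization. By (\ref{link}), the hypothesis gives $\Delta(q)=0$, so $q$ passes the $(A,0)$ test. Part (a) gives $z_q=0$, and hence $r_q\equiv0$. \qedbox

\section{Worst-Case Corpora}

The entries of a PMI matrix cannot be prescribed freely, since they must agree with the marginals. We first show how to place any symmetric matrix inside a corpus while controlling word frequencies. We then choose matrices that prove (b) and (d).

\paragraph{Realizing a Matrix} Let $V_0$ be a disjoint union of \emph{blocks}, each an ordered quadruple of distinct words. Let $\sigma=(-1,1,1,-1)^T$ and $\Pi_0=I-\sigma\sigma^T/4$, and let $\Pi$ be block diagonal with a copy of $\Pi_0$ on every block. Thus $\Pi$ is an orthogonal projection whose kernel is spanned by the vectors $u_q$ of the blocks. Form $V$ by adding one \emph{twin} for each word of $V_0$. We write $J$ for an all-ones matrix.

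\paragraph{Lemma 4} \emph{For every symmetric matrix $M_0$ on $V_0$ and every $\beta>0$, there is a corpus on $V$ with}
\[
L(v,w)=M_1(v,w)+\gamma(v)+\gamma(w),\qquad M_1=\begin{pmatrix}M_0&0\\0&0\end{pmatrix}+\beta\begin{pmatrix}\Pi&\Pi\\\Pi&\Pi\end{pmatrix},
\]
\emph{such that both $\gamma(v)$ and $p(v)$ are constant on $V_0$.}

\medskip
Let $K(v,w)=\exp M_1(v,w)$, and let $K_0$ be the $4\times4$ matrix with entries $\exp(\beta\Pi_0(i,j))-1$. In terms of entrywise powers, $K_0=\sum_{n\ge1}\beta^n\Pi_0^{\circ n}/n!$. Every term is positive semidefinite by the Schur product theorem, and $\Pi_0^{\circ2}=I/2+J/16$ is positive definite. So $K_0$ is invertible. Its rows are permutations of one another and have a common sum $c_0$.

For a block $q$, let $k_q\in\R^4$ list the sums $\sum_{w\in V_0}K(v,w)$ for $v\in q$. Give every word of $V_0$ the weight $\pi(v)=\tau$, and give the twins of $q$ the weights $\mathbf 1-\tau K_0^{-1}k_q$. All weights are positive for small $\tau>0$. For $v\in q$, we have $K(v,w)=1$ whenever $w$ is a twin from another block. Therefore
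\[
\sum_{w\in V}K(v,w)\pi(w)=\tau k_q(v)+\sum_{w\notin V_0}\pi(w)+\big(c_0-\tau k_q(v)\big),
\]
which is the same for all $v\in V_0$. The distribution $p(v,w)\propto\pi(v)\pi(w)K(v,w)$ has the required properties. \qedbox

\medskip
Extend $M_0$ by zeros to $V\times V$. Say that a block \emph{avoids} $A$ if none of its words or their twins is in $A$. The form of $L$ in Lemma 4 has three consequences:
\begin{enumerate}
\item[(i)] The index is at most the number of negative eigenvalues of $M_0$, because $B$ is the restriction of $M_1$ to $H$ and $M_1-M_0$ is positive semidefinite.
\item[(ii)] For an SGNS target and a block $q$, we have $r_q(w)=u_q^TM_0e_w$. This is because $\Pi u_q=0$ and $\gamma-\log p$ is constant on $V_0$.
\item[(iii)] If two blocks avoid $A$, their words have equal frequencies. Their remaining local statistics differ exactly as the corresponding entries of $M_0$ do.
\end{enumerate}

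\paragraph{Proof of (b)} We need an integer $m\ge5$ and colors $\chi(i,j)\in\{1,2,3,4\}$, for ordered pairs of distinct $i,j\in\{1,\dots,m\}$, with the following property. For any set $I$ of at most four indices and any colors $(c_i)_{i\in I}$, some $j\notin I$ has $\chi(i,j)=c_i$ for all $i\in I$. It suffices to treat $|I|=4$. Independent uniform colors fail with probability at most $(4m)^4(1-4^{-4})^{m-4}$, which is below 1 for large $m$. Fix such a coloring.

A \emph{component} has blocks $q_{i,\alpha}$ for $0\le i\le m$ and $1\le\alpha\le5$. Write $u_{i,\alpha}$ for the vector of $q_{i,\alpha}$ and $(i,\alpha,c)$ for its $c$th word. Define a symmetric matrix $Y$ by
\[
Y\big((i,\alpha,c),(j,\alpha',c')\big)=
\begin{cases}-\sigma_c\sigma_{c'}&\text{if }i,j\ge1,\ i\ne j,\ c=\chi(i,j),\ c'=\chi(j,i),\\0&\text{otherwise.}\end{cases}
\]

We claim that $Y+T\Pi$ has exactly one negative eigenvalue for large $T$. The vectors $u_{0,\alpha}$ and $u_{i,\alpha}-u_{i,1}$ lie in its kernel. A complement of their span is $U\oplus\operatorname{range}\Pi$, where $U$ has basis $u_{1,1},\dots,u_{m,1}$. Using this basis and an orthonormal basis of $\operatorname{range}\Pi$, the form has matrix
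\[
\begin{pmatrix}I-J&X\\X^T&Y'+TI\end{pmatrix},
\]
where $X$ and $Y'$ do not depend on $T$. The $m\times m$ matrix $I-J$ is invertible and has exactly one negative eigenvalue. Its Schur complement $Y'+TI-X^T(I-J)^{-1}X$ is positive definite for large $T$. This proves the claim.

Let $M_0$ be the direct sum of $\nu$ copies of $Y+T\Pi$, and apply Lemma 4 with $\beta=1$. By (i), the corpus has index at most $\nu$.

Suppose that $|A|<5\nu$. Some component, together with its twins, contains at most four anchors. Within it, give each anchor of the form $(i,\alpha,c)$ with $i\ge1$ the label $(i,c)$. We choose an index $j\ge1$ as follows.
\begin{itemize}
\item If the labels are $(i,1),\dots,(i,4)$ for a single $i$, take $j=i$.
\item Otherwise, every index $i$ that occurs in a label has a color $c_i$ for which $(i,c_i)$ is not a label. Take $j$ distinct from these indices, with $\chi(i,j)=c_i$ for each of them.
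\end{itemize}
In both cases, $Y$ vanishes between the anchors and all five blocks with index $j$.

Among those five blocks, some block $q$ avoids $A$. Likewise, some block $q^*$ with index 0 avoids $A$. The matrix $M_0$ equals $T\Pi_0$ within each of the two blocks and vanishes between either block and $A$. By (iii), their local statistics are identical. By (ii), $r_{q^*}\equiv0$, whereas $r_q$ equals $\pm1$ at the word $(i,1,\chi(i,j))$ for any $i\notin\{0,j\}$. Thus $q^*$ is a linear analogy and $q$ is not.

If the index were less than $\nu$, part (a) would supply fewer than $5\nu$ anchors that separate all such pairs by their local statistics. So the index is exactly $\nu$. \qedbox

\paragraph{Proof of (d)} Let $n=(s+1)^\kappa+1$. We first find unit vectors $\psi_1,\dots,\psi_n\in\R^s$ with
\begin{equation}\label{coherence}
|\ip{\psi_i}{\psi_j}|\le8\kappa/\sqrt s\qquad(i\ne j).
\end{equation}
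If $\sqrt s\le8\kappa$, take them all equal. Otherwise we follow \citet{devore2007}. Let $\ell$ be a power of two with $\sqrt s/2<\ell\le\sqrt s$. For each polynomial of degree at most $4\kappa$ over $\mathbb F_\ell$, take the normalized indicator vector of its graph in $\R^{\ell^2}\subseteq\R^s$. Distinct polynomials agree in at most $4\kappa$ points, which gives (\ref{coherence}). Since $s<4\ell^2\le\ell^4$, there are $\ell^{4\kappa+1}\ge n$ such polynomials.

Put
\[
\eta=\delta+\epsilon,\qquad D_0=\frac{\eta\sqrt s}{8\kappa},\qquad\omega=\min\big(\sqrt{D_0},\,R/2\big).
\]
For each $i\le n$, create three blocks: a block $q_i$ whose second word is $y_i$, a block $q_i^*$, and a block containing a word $a_i$. Define vectors in $\R^n$ and $\R^s$ by
\[
\phi_{y_i}=\omega e_i,\qquad\phi_{a_i}=\tfrac R2e_i,\qquad\xi_{y_i}=\omega\psi_i,\qquad\xi_{a_i}=-\tfrac{D_0}{\omega}\psi_i,
\]
and let both vectors be zero for all other words, including twins. Let $\widehat M_0(v,w)=\ip{\phi_v}{\phi_w}-\ip{\xi_v}{\xi_w}$. By (\ref{coherence}), for $j\ne i$,
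\[
\widehat M_0(y_i,y_i)=0,\quad\widehat M_0(y_i,a_i)=D_0+\tfrac{\omega R}2,\quad|\widehat M_0(y_i,y_j)|\le\eta,\quad|\widehat M_0(y_i,a_j)|\le\eta.
\]
The other entries in row $y_i$ are zero. Obtain $M_0$ from $\widehat M_0$ by multiplying the entries at $(y_i,y_j)$, $(y_i,a_j)$ and $(a_j,y_i)$, for all $i\ne j$, by $\delta/\eta$. These entries become at most $\delta$ in absolute value, and each changes by at most $\epsilon$.

Apply Lemma 4 to $M_0$ with $\beta=R^2$, and let $M$ be an SGNS target of the resulting corpus. As the embedding, take a rank factorization of
\[
\widehat M=M+\widehat M_0-M_0.
\]
Its reconstruction error is at most $\epsilon$. Up to row and column offsets, $\widehat M$ equals $\widehat M_0+(M_1-M_0)$. This is the sum of the matrix $-\ip{\xi_v}{\xi_w}$, of rank at most $s$, and a positive semidefinite matrix with diagonal at most $R^2/4+3R^2/4$. So the embedding has type $(s,R,0)$. By (ii), every block $q$ satisfies $\ip{z_q}{\vec w_c}=u_q^T\widehat M_0e_w$.

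If $|A|<n$, there is an $i$ for which all three blocks avoid $A$. By (ii), $r_{q_i^*}\equiv0$ and $r_{q_i}(w)=M_0(y_i,w)$. The latter function vanishes on $q_i$ and is at most $\delta$ in absolute value on $A$. By (\ref{link}), both blocks pass the $(A,\delta)$ test. By (iii), their local statistics differ by at most $\delta$. The defect of $q_i^*$ is zero, while the context $a_i$ shows that
\[
\|z_{q_i}\|_C\ge D_0+\frac{\omega R}2\ge\frac{D_0+R\sqrt{D_0}}3.
\]
The last inequality is immediate if $\omega=\sqrt{D_0}$, and otherwise follows from $R\sqrt{D_0}\le2D_0$. Finally, $D\le8\eta\sqrt{2s}\le100\kappa D_0$, so the defect is at least $(D+R\sqrt D)/(300\kappa)$. \qedbox

\section{Conclusion}

We characterized linear analogies without tying word vectors to context vectors and without assumptions on self-co-occurrence. Under exact reconstruction, $5\nu$ anchor words decide every analogy in a corpus of index $\nu$, and no smaller number suffices in general. Under noise, $O(s+1)$ anchors give an error of order $D+R\sqrt D$, and for $s\ge1$ polynomially many anchors cannot improve that order. As consequences, we obtained a corrected csPMI criterion and a local form of the ratio criterion.

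These results have limits. Choosing the anchors uses the whole matrix once, even though each later test is local. For an exact embedding with $\nu>d/5$, a basis of $d$ context words is smaller than our bound. The noisy result assumes entrywise error bounds and does not show that training attains them. We have not measured how small $s$ and $\epsilon$ can be for embeddings trained on natural text.

\begin{thebibliography}{99}\small

\bibitem[Allen et~al.(2019)]{allen2019vec}
C.~Allen, I.~Bala\v{z}evi\'c, and T.~Hospedales. 2019. What the vec? Towards probabilistically grounded embeddings. In \emph{NeurIPS}. arXiv:1805.12164.

\bibitem[Allen and Hospedales(2019)]{allen2019analogies}
C.~Allen and T.~Hospedales. 2019. Analogies explained: Towards understanding word embeddings. In \emph{ICML}. arXiv:1901.09813.

\bibitem[Arora et~al.(2016)]{arora2016}
S.~Arora, Y.~Li, Y.~Liang, T.~Ma, and A.~Risteski. 2016. A latent variable model approach to PMI-based word embeddings. \emph{TACL}, 4.

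\bibitem[Assylbekov and Takhanov(2019)]{assylbekov2019}
Z.~Assylbekov and R.~Takhanov. 2019. Context vectors are reflections of word vectors in half the dimensions. arXiv:1902.09859.

\bibitem[DeVore(2007)]{devore2007}
R.~A. DeVore. 2007. Deterministic constructions of compressed sensing matrices. \emph{Journal of Complexity}, 23.

\bibitem[Erd\H{o}s(1963)]{erdos1963}
P.~Erd\H{o}s. 1963. On a problem in graph theory. \emph{The Mathematical Gazette}, 47.

\bibitem[Ethayarajh et~al.(2019)]{ethayarajh2019}
K.~Ethayarajh, D.~Duvenaud, and G.~Hirst. 2019. Towards understanding linear word analogies. In \emph{ACL}. Revised version at arXiv:1810.04882.

\bibitem[Fedorov(1972)]{fedorov1972}
V.~V. Fedorov. 1972. \emph{Theory of Optimal Experiments}. Academic Press.

\bibitem[Goreinov and Tyrtyshnikov(2001)]{goreinov2001}
S.~A. Goreinov and E.~E. Tyrtyshnikov. 2001. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemporary Mathematics}, 280.

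\bibitem[Hashimoto et~al.(2016)]{hashimoto2016}
T.~B. Hashimoto, D.~Alvarez-Melis, and T.~S. Jaakkola. 2016. Word embeddings as metric recovery in semantic spaces. \emph{TACL}, 4.

\bibitem[Kiefer and Wolfowitz(1960)]{kiefer1960}
J.~Kiefer and J.~Wolfowitz. 1960. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12.

\bibitem[Korchinski et~al.(2025)]{korchinski2025}
D.~J. Korchinski, D.~Karkada, Y.~Bahri, and M.~Wyart. 2025. On the emergence of linear analogies in word embeddings. arXiv:2505.18651.

\bibitem[Krieg et~al.(2024)]{krieg2024}
D.~Krieg, K.~Pozharska, M.~Ullrich, and T.~Ullrich. 2024. Sampling projections in the uniform norm. arXiv:2401.02220.

\bibitem[Levy and Goldberg(2014)]{levy2014}
O.~Levy and Y.~Goldberg. 2014. Neural word embedding as implicit matrix factorization. In \emph{NeurIPS}.

\bibitem[Madan et~al.(2019)]{madan2019}
V.~Madan, M.~Singh, U.~Tantipongpipat, and W.~Xie. 2019. Combinatorial algorithms for optimal design. In \emph{COLT}.

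\bibitem[Mikolov et~al.(2013)]{mikolov2013}
T.~Mikolov, I.~Sutskever, K.~Chen, G.~Corrado, and J.~Dean. 2013. Distributed representations of words and phrases and their compositionality. In \emph{NeurIPS}.

\bibitem[Neumayer and Ullrich(2026)]{neumayer2026}
S.~Neumayer and T.~Ullrich. 2026. A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556.

\bibitem[Pennington et~al.(2014)]{pennington2014}
J.~Pennington, R.~Socher, and C.~D. Manning. 2014. GloVe: Global vectors for word representation. In \emph{EMNLP}.

\bibitem[Schoenberg(1935)]{schoenberg1935}
I.~J. Schoenberg. 1935. Remarks to Maurice Fr\'echet's article ``Sur la d\'efinition axiomatique d'une classe d'espace distanci\'es vectoriellement applicable sur l'espace de Hilbert''. \emph{Annals of Mathematics}, 36.

\bibitem[Storan et~al.(2026)]{storan2026}
L.~Storan, A.~Tolias, and N.~Miolane. 2026. Group-invariant statistics determine embedding geometry: Harmonic analysis of representations from Bach to the night sky. arXiv:2610.00647.

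\end{thebibliography}

\end{document}
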